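# Marginalization Does Not Improve Worst-Case Annealed Importance Sampling Until Only About log₂ n Spins Remain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yasuda and Takahashi proved that, for suitably matched transitions, marginalized annealed importance sampling (mAIS) has no larger variance or free energy bias than annealed importance sampling (AIS). In their experiments, the gain grew as a larger fraction of the variables was summed out. We determine how much gain can be guaranteed. Consider restricted Boltzmann machines with $n$ spins and energy range at most $Bn$, of which at most $m$ spins are retained, and let $J=n\ln 2\,\ln B$. With perfect transitions and an optimal schedule, the worst-case cost of mAIS is of order $\min\{2^m,J\}$. When $2^m/J\to\infty$, there is a machine on which mAIS improves neither the variance nor the bias by any constant factor. For general estimators based on marginal samples, the corresponding order is $\min\{2^{2m/3},J\}$.

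**Keywords:** free energy, annealed importance sampling, Rao–Blackwellization, restricted Boltzmann machine, lower bound

## I. Introduction

Free energies of large stochastic models must usually be estimated by sampling, and *annealed importance sampling* (AIS) [1,2] is a standard method for doing so. In a restricted Boltzmann machine (RBM), one layer can be summed out exactly, and AIS can be run on the other layer alone [3].

Yasuda and Takahashi [4] named this method *marginalized AIS* (mAIS). Under a condition on the transitions, they proved that it increases neither the variance of the partition function estimator nor the bias of the free energy estimator. They also observed that the gain increases with the ratio $\alpha$ of eliminated to retained spins. They attributed this to the smaller sampling space and noted that their theorems do not establish it. We ask whether their two inequalities can be strengthened by a factor that reflects the amount of marginalization.

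The efficiency of annealing along a given path has been studied with perfect or idealized transitions [1,5,6], and recently with imperfect ones [7]. Worst-case bounds are known when an oracle returns only the energy of an exact sample. Kolmogorov [8] showed that relative error $\varepsilon$ requires $\Omega(q\varepsilon^{-2})$ samples, where $q$ bounds the log partition ratio. Guo *et al.* [9] improved this to $\Omega(\min\{q\log \bar H,q^2\}\varepsilon^{-2})$, where $\bar H$ bounds the mean energy, and showed that $O(q\varepsilon^{-2}\log \bar H)$ non-adaptive samples suffice. These lower bounds do not apply to mAIS, whose weights contain exact sums over almost all the spins.

We prove three statements for RBMs with $n$ spins. The logarithmic thresholds are quoted here for polynomially bounded energies.

1. Both inequalities of Ref. [4] can be equalities to leading order when only $(1+o(1))\log_2 n$ spins are retained. Retuning the schedule or the number of runs does not help.
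2. With $(3/2+o(1))\log_2 n$ retained spins, no adaptive estimator based on marginal samples improves on AIS, in a local minimax sense.
3. The coefficients $1$ and $3/2$ are optimal, the latter in the sense of asymptotic variance. Below these thresholds we determine the worst-case costs up to constant factors.

Section II fixes the setting and gives the upper bounds. Section III constructs the hard machine and states the lower bounds. Section IV gives the dependence on the size of the retained layer, and Section V discusses the scope of the results. The proofs are in the Appendix.

## II. Free Energy Evaluation with and without Marginalization

Consider an RBM with visible spins $\boldsymbol v\in\{0,1\}^V$, hidden spins $\boldsymbol h\in\{0,1\}^H$, and energy

$$
E(\boldsymbol v,\boldsymbol h)=-\sum_{i\in V}b_iv_i-\sum_{j\in H}h_j\,u_j(\boldsymbol v),\qquad u_j(\boldsymbol v)=c_j+\sum_{i\in V}w_{ij}v_i .
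$$

We call $u_j$ the *input* of hidden spin $j$. Let $\mathcal R(n,m,B)$ be the class of RBMs with

$$
|V|+|H|=n,\qquad |V|\le m,\qquad \max E-\min E\le Bn .
$$

Using $\pm1$ spins, as in Ref. [4], gives the same class up to an additive constant in $E$.

Let $P_\beta=e^{-\beta E}/Z_\beta$, so that $P_0$ is uniform. The targets are $Z=Z_1$ and $F=-\ln Z$. The visible marginal is

$$
p_\beta(\boldsymbol v)=\frac{1}{Z_\beta}\,e^{\beta\sum_i b_iv_i}\prod_{j\in H}\bigl(1+e^{\beta u_j(\boldsymbol v)}\bigr). \tag{1}
$$

We write $\langle\cdot\rangle_\beta$ and $\operatorname{Var}_\beta$ for means and variances under $P_\beta$.

A *schedule* is a sequence $0=\beta_0<\dots<\beta_K=1$. Except in Section III D, transitions are *perfect*, meaning that each returns an independent exact sample. With $N$ runs, the mAIS estimator satisfies

$$
X_{\rm mAIS}:=\frac{Z_{\rm mAIS}}{Z}=\frac1N\sum_{\mu=1}^N\prod_{k=1}^K\frac{p_{\beta_k}(\boldsymbol v_\mu^{(k)})}{p_{\beta_{k-1}}(\boldsymbol v_\mu^{(k)})},\qquad \boldsymbol v_\mu^{(k)}\sim p_{\beta_{k-1}} . \tag{2}
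$$

The quantity $X_{\rm AIS}$ is defined in the same way, with $P_\beta$ in place of $p_\beta$. Both methods use $NK$ draws and have $\mathbb E[X]=1$. Their errors are the relative variance and the free energy bias,

$$
\mathrm{var}:=\mathbb E[(X-1)^2],\qquad \mathrm{bias}:=\mathbb E[-\ln X].
$$

Perfect transitions satisfy the hypothesis of Theorems 1 and 2 of Ref. [4]. Hence, for a common schedule and a common $N$,

$$
\mathrm{var}_{\rm mAIS}\le \mathrm{var}_{\rm AIS},\qquad \mathrm{bias}_{\rm mAIS}\le \mathrm{bias}_{\rm AIS}. \tag{3}
$$

Throughout, we put

$$
L:=\ln B,\qquad J:=nL\ln 2,
$$

and take limits with $n,B\to\infty$ and $L\le n^{1/10}$. The growth of $B$ may be arbitrarily slow. Thus, any prescribed accuracy in the $o(1)$ terms is already reached for a sufficiently large constant $B$.

**Proposition 1.** *Let $Q/J\to\infty$. Every machine in $\mathcal R(n,m,B)$ has a schedule with $K=Q$ for which a single AIS run satisfies*

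$$
\mathrm{var}_{\rm AIS}\le(1+o(1))\frac JQ,\qquad \mathrm{bias}_{\rm AIS}\le(1+o(1))\frac{J}{2Q}.
$$

*Also, mAIS with $K=1$ satisfies $\mathrm{var}_{\rm mAIS}\le 2^m/N$.*

The proof uses a geometric schedule of the familiar kind (compare Ref. [9]). We include it in Appendix A1 because the leading constants are needed.

## III. Limits of Marginalization

### A. A machine whose energy fluctuations are carried by a few spins

The visible layer consists of a binary *register* and a *gate*. The register controls how many hidden spins are frozen, and the gate prevents shortcuts from high temperature.

Take positive integers $\ell$ and $g$, and put $M=2^\ell$ and $\sigma=M/\sqrt J$. Assume that

$$
\sigma\to\infty,\qquad M\le n^{2/3},\qquad g\le 2\log_2 n. \tag{4}
$$

Define

$$
\beta_*=\frac LB,\qquad \kappa=\Bigl\lfloor \frac nM\Bigl(1-\frac1{\ln n}\Bigr)\Bigr\rfloor,\qquad a=L-3\ln L,\qquad \lambda=\frac aM,
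$$

$$
s(\beta)=\ln 2-\ln\bigl(1+e^{-\beta B/2}\bigr),\qquad U(t)=\frac{\kappa}{\lambda}\,e^{a-\lambda t}.
$$

The function $s$ is increasing and concave, with $s(0)=0$ and $s(\beta_*)=\ln2-o(1)$.

*Register and reservoir.* The register has $\ell$ unbiased visible spins $r_0,\dots,r_{\ell-1}$ and value $y=\sum_i2^ir_i$. To each $r_i$ we attach $\kappa2^i$ hidden spins with input $-Br_i/2$. These contribute a factor proportional to $e^{-\kappa s(\beta)y}$ to Eq. (1).

*Potential.* Further hidden spins give the register the energy $U(y)$. Expanding a product over the bits gives

$$
U(y)=\sum_{S\subseteq\{0,\dots,\ell-1\}}U_S\,\mathbf 1[r_i=0\text{ for all } i\in S],\qquad U_S=U(M-1)\prod_{i\in S}\bigl(e^{\lambda2^i}-1\bigr).
$$

Each nonempty $S$ partitions $\{0,1\}^\ell$ into $|S|+1$ subcubes. In one, all bits in $S$ vanish. The others are indexed by the position of the first nonzero bit in $S$. Give the first subcube the weight $W:=B\ln n$, and each of the others the weight $W+U_S$. Summed over all nonempty $S$, the weighted indicators equal $\mathrm{const}-U(y)$.

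A subcube $C$ of weight $w$ is represented by $\lfloor w/W\rfloor$ hidden spins, each with input

$$
\frac{w}{\lfloor w/W\rfloor}\bigl(1-2\operatorname{dist}(\boldsymbol r,C)\bigr). \tag{5}
$$

The Hamming distance to a subcube is affine in $\boldsymbol r$, so this is a valid input. The use of hidden spins as pattern detectors is standard in universality proofs for RBMs [10].

*Gate.* Let $d=\lceil40\ln n\rceil$. The gate has $g$ visible spins $z_i$. Each has bias $d\,s(\beta_*)/\beta_*$ and $d$ private hidden spins with input $-Bz_i/2$. Let $A$ be the event that all $z_i$ equal $1$.

Finally, hidden spins with zero input bring the total number of spins to $n$.

**Lemma 1.** *Under Eq. (4), this machine eventually belongs to $\mathcal R(n,\ell+g,B)$, and all its parameters are $O(B\ln^2n)$. The register and the gate are independent under each $p_\beta$. Uniformly in $\beta\in[0,1]$:*

*(a) If $\beta\le\beta_*$, then $p_\beta(A)\le2^{-g}$, and $p_\beta(y=t)\le 2/t$ for every integer $t\ge144M/L$.*

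*(b) If $\beta\ge\beta_*$, then $\operatorname{Var}_\beta y\le(1+o(1))\sigma^2$.*

*(c) If $\beta_*\le\beta\le2\beta_*$, then $p_\beta(y\ne0)\le n^{-3}$. If $\beta\ge2\beta_*$, then $p_\beta(A^c)\le n^{-3}$. Moreover, $p_1(y\neq M-1)\le n^{-3}$.*

The proof is in Appendix A2. During cooling, the register travels a distance $M$ with fluctuations of size at most about $\sigma$. It therefore passes through at least about $M/\sigma=\sqrt J$ distinguishable distributions. Given the register, each reservoir spin is either free or almost frozen, so summing it out removes almost no energy fluctuation.

### B. Lower bound for mAIS

**Theorem 1.** *If $2^m/J\to\infty$, there is a machine in $\mathcal R(n,m,B)$ such that, for all $N$, all $K$, and all schedules,*

$$
\mathrm{var}_{\rm mAIS}\ge(1-o(1))\frac{J}{NK},\qquad \mathrm{bias}_{\rm mAIS}\ge(1-o(1))\frac{J}{2NK+9J}.
$$

*The $o(1)$ terms do not depend on $N$, $K$, or the schedule.*

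The proof is in Appendix A3. On this machine, either error can tend to zero only if the budget $Q=NK$ satisfies $Q/J\to\infty$. In that regime, Theorem 1 matches Proposition 1, including the constants. The best mAIS with $Q$ draws is then asymptotically no better than one AIS run of length $Q$.

In particular, neither inequality in Eq. (3) can be improved by a constant factor. For polynomially bounded $B$, this holds even when $\alpha=|H|/|V|=(1-o(1))\,n/\log_2n$.

### C. Lower bound for other marginalized estimators

The marginal samples could instead be combined by thermodynamic integration, multistate bridge sampling [11], or Rao–Blackwellized tempered sampling [12]. To cover all such methods, we use the model of Kong *et al.* [13], in which the unknown is the baseline measure.

For a positive function $\nu(\boldsymbol v)$, define

$$
p^\nu_\beta\propto\nu\,p_\beta,\qquad Z_\beta^\nu=\sum_{\boldsymbol v,\boldsymbol h}\nu(\boldsymbol v)\,e^{-\beta E(\boldsymbol v,\boldsymbol h)},\qquad F^\nu=-\ln\frac{Z_1^\nu}{Z_0^\nu}.
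$$

A *procedure* knows the machine but not $\nu$. It chooses $Q$ values of $\beta\in[0,1]$, possibly adaptively and at random. For each value it receives a fresh sample from $p_\beta^\nu$, and it finally outputs an estimate of $F^\nu$. Its computation is unrestricted. AIS, mAIS, and the methods just listed are procedures in this sense, because $\nu$ cancels from their weights.

**Theorem 2.** *If $2^m/J^{3/2}\to\infty$, there is a machine in $\mathcal R(n,m,B)$ with the following property. Whenever $Q/J\to\infty$, every procedure with $Q$ draws has mean squared error at least $(1-o(1))J/Q$ for some baseline with $\max|\nu-1|=o(1)$.*

The proof is in Appendix A4. As in Ref. [9], it perturbs the measure by a statistic with large drift and uniformly small variance. Here the statistic depends on only $O(\log n)$ spins, the procedure may evaluate every marginal weight, and the constant is that of Proposition 1.

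### D. Blocked Gibbs transitions

Most experiments in Ref. [4] use the kernel

$$
\tau_k(\boldsymbol v'\mid\boldsymbol v)=\sum_{\boldsymbol h}P_{\beta_k}(\boldsymbol v'\mid\boldsymbol h)\,P_{\beta_k}(\boldsymbol h\mid\boldsymbol v).
$$

The estimator is again Eq. (2), now with $\boldsymbol v^{(1)}\sim p_0$ and $\boldsymbol v^{(k+1)}\sim\tau_k(\cdot\mid\boldsymbol v^{(k)})$. This kernel does not make the hard machine cheaper.

**Proposition 2.** *On the machine of Theorem 2, mAIS with this kernel satisfies $\mathrm{var}_{\rm mAIS}\ge J/N$ for all large $n$ and every schedule with $K\le n^4$.*

The proof is in Appendix A5.

## IV. Dependence on the Size of the Retained Layer

Define the *cost of mAIS* on a machine as the infimum of $NK\,\mathrm{var}_{\rm mAIS}$ over all $N$, $K$, and schedules. Let $C^*$ be its supremum over $\mathcal R(n,m,B)$.

For general procedures, the corresponding quantity is

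$$
\Gamma=\sup_{\psi}\frac{\bigl(\langle\psi\rangle_1-\langle\psi\rangle_0\bigr)^2}{\max_{0\le\beta\le1}\operatorname{Var}_\beta\psi}, \tag{6}
$$

where $\psi$ ranges over nonconstant functions of $\boldsymbol v$. For a fixed machine and $Q\to\infty$, the smallest asymptotic variance of multistate bridge sampling, over all allocations of the draws to temperatures, is $\Gamma/Q$ (Appendix A6). Let $\Gamma^*$ be the supremum of $\Gamma$ over $\mathcal R(n,m,B)$.

**Theorem 3.** *Let $m\to\infty$. Then*

$$
C^*=\Theta\bigl(\min\{2^m,J\}\bigr),\qquad \Gamma^*=\Theta\bigl(\min\{2^{2m/3},J\}\bigr).
$$

*Moreover, $C^*=(1+o(1))J$ if $2^m/J\to\infty$, and $\Gamma^*=(1+o(1))J$ if $2^{2m/3}/J\to\infty$.*

The proof is in Appendix A6. The theorem gives three regimes.

| Number of retained states | Cost of mAIS, $C^*$ | Cost of optimal bridge sampling, $\Gamma^*$ |
|---|---|---|
| $2^m\ll J$ | $\Theta(2^m)$ | $\Theta(2^{2m/3})$ |
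| $J\ll2^m\ll J^{3/2}$ | $(1+o(1))J$ | $\Theta(2^{2m/3})$ |
| $2^m\gg J^{3/2}$ | $(1+o(1))J$ | $(1+o(1))J$ |

Thus mAIS lowers the order of the worst-case cost only in the first regime. There, its cost has the same order as the number of terms in the exact sum over $\boldsymbol v$.

## V. Summary and Discussion

The variance and bias inequalities of Yasuda and Takahashi are asymptotically sharp, even after all but about $\log_2n$ spins have been summed out. A guaranteed gain from marginalization therefore cannot follow from the reduction of dimension alone. A few spins can control almost the entire entropy of a machine.

The results concern the temperature path from the uniform distribution, which is the path used in the experiments of Ref. [4]. They do not cover other paths, fitted initial distributions, or kernels designed for a particular machine. The upper bound on $\Gamma^*$ concerns asymptotic variance with a tuned allocation and is not a finite-sample algorithmic guarantee. Finally, the hard machine is highly structured, so the results are consistent with the gains observed in Ref. [4] for random couplings. A proof of those gains will have to use properties of the couplings.

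## Appendix A: Proofs

Inequalities between the parameters are asserted for all sufficiently large members of the sequence under consideration.

### 1. Proof of Proposition 1

For $\beta\geq0$, let $I(\beta)=\partial_\beta^2\ln Z_\beta=\operatorname{Var}_\beta E$. The mean energy has derivative $-I$, and the entropy has derivative $-\beta I$. Hence $\int_0^\infty I\le Bn$ and $\int_0^\infty\beta I\le n\ln2$. With $\epsilon=1/(BL)$, this gives

$$
\int_0^\infty(\beta+\epsilon)I(\beta)\,d\beta\le n(\ln2+1/L). \tag{A1}
$$

Put $R=(1+1/\epsilon)^{1/(Q-1)}$, so that $R-1=(1+o(1))L/Q$. For $\zeta\in(0,1)$, define $\gamma_0=0$ and $\gamma_k=\epsilon(R^{k-1+\zeta}-1)$ for $k\ge1$. Since $\gamma_{Q-1}<1<\gamma_Q$, the points $\beta_k=\min\{\gamma_k,1\}$ form a schedule with $Q$ steps.

By independence,

$$
\ln(1+\mathrm{var}_{\rm AIS})=\sum_{k=1}^Q\ln\frac{Z_{2\beta_k-\beta_{k-1}}Z_{\beta_{k-1}}}{Z_{\beta_k}^2}=\int_0^\infty\sum_{k=1}^Q\bigl(\beta_k-\beta_{k-1}-|\beta-\beta_k|\bigr)_+\,I(\beta)\,d\beta .
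$$

Replacing $\beta_Q$ by $\gamma_Q$ only enlarges the last tent function. The gaps $\gamma_k-\gamma_{k-1}$ increase with $k$. Therefore only tents $k-1$ and $k$ can be nonzero on $[\gamma_{k-1},\gamma_k]$, and their sum is at most

$$
\gamma_k-\gamma_{k-1}\le(R-1)(\beta+\epsilon).
$$

By Eq. (A1), $\ln(1+\mathrm{var}_{\rm AIS})\le(1+o(1))J/Q$ for every $\zeta$. Since $J/Q\to0$, the variance bound follows.

For one run, the bias is

$$
\sum_kD_{\rm KL}(P_{\beta_{k-1}}\|P_{\beta_k})=\sum_k\int_{\beta_{k-1}}^{\beta_k}(\beta_k-\beta)I(\beta)\,d\beta .
$$

Choose $\zeta$ uniformly. For fixed $\beta>0$, the first $\gamma_k\ge\beta$ satisfies $\gamma_k+\epsilon=(\beta+\epsilon)R^t$ with $t$ uniform on $[0,1)$. Since $R^t-1\le t(R-1)$, the mean of $\beta_k-\beta$ is at most $(R-1)(\beta+\epsilon)/2$. By Eq. (A1), some $\zeta$ satisfies the bias bound.

For $K=1$, we have $N\,\mathrm{var}_{\rm mAIS}=2^{|V|}\sum_{\boldsymbol v}p_1(\boldsymbol v)^2-1\le2^m$. $\square$

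### 2. Proof of Lemma 1

*Size and energy range.* We have $\kappa M=(1-o(1))n$, $\kappa\ge n^{1/3}/2$, and $U(0)\le nB/(aL^3)$.

The numbers $U_S/U(0)$ form the law of a random set that contains each $i$ independently with probability $1-e^{-\lambda2^i}\le\lambda2^i$. These probabilities sum to at most $a$. Hence $\sum_S|S|^2U_S\le(a+a^2)U(0)\le2a^2U(0)$.

Let $G$ be the sum of $\max_{\boldsymbol r}|u_j|$ over the spins defined by Eq. (5). Each nonempty $S$ gives at most $2|S|$ subcubes, and each subcube contributes at most $2|S|(W+U_S)$. Therefore

$$
G\le4\ell^2MW+8a^2U(0)\le 9nB/L^2, \tag{A2}
$$

where we used $ML^2\le n^{13/15}$.

Each of these spins has $|u_j|\ge W$, so there are at most $G/W=o(n/\ln n)$ of them. The reservoir has at most $n-n/\ln n$ spins. The register and the gate, including the gate's hidden spins, use $O(\ln^2n)$. The construction therefore fits into $n$ spins.

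Its energy range is at most $Bn/2+2G+gdB/L\le Bn$. The prefactor in Eq. (5) is less than $2W$ and $\ell,d=O(\ln n)$, which gives the bound on the parameters. The register and the gate share no hidden spins, so they are independent.

*The gate.* The gate spins are independent, each with log-odds

$$
d\bigl(\beta s(\beta_*)/\beta_*-s(\beta)\bigr).
$$

For $\beta\le\beta_*$, this is nonpositive by concavity of $s$, so $p_\beta(A)\le2^{-g}$. For $\beta\ge2\beta_*$, it is at least $d(2s(\beta_*)-\ln2)\ge d/2$, so $p_\beta(A^c)\le ge^{-d/2}\le n^{-3}$.

*The register for $\beta\le\beta_*$.* The function $\ln(1+e^x)$ is 1-Lipschitz. Thus the contribution of the spins in Eq. (5) to the log weight varies by at most $2\beta G$ between register states. Concavity gives $s(\beta)\ge\beta B/(2L)$. For $t\ge144M/L$ and $0\le t'\le t/2$,

$$
\kappa s(\beta)(t-t')\ge\frac{\beta nB\,t}{8LM}\ge\frac{18\beta nB}{L^2}\ge2\beta G .
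$$

So more than $t/2$ register values are at least as probable as $t$. This proves (a).

*The register for $\beta\ge\beta_*$.* For a spin in Eq. (5), $\ln(1+e^{\beta u_j})$ exceeds $\beta(u_j)_+$ by at most $e^{-\beta W}\le n^{-L}$. Its input is positive exactly on its subcube, so the positive parts of these inputs sum to $\mathrm{const}-U(y)$. The law of $y$ is therefore within a factor $e^{\pm1/n}$ of the law $\hat p\propto e^{f}$ on $\{0,\dots,M-1\}$, where

$$
f(t)=-\kappa s(\beta)t-\beta U(t).
$$

Differentiation gives

$$
f'(t)=\kappa\bigl(\beta e^{a-\lambda t}-s(\beta)\bigr),\qquad -f''(t)=\lambda\kappa\beta e^{a-\lambda t}=\lambda\bigl(f'(t)+\kappa s(\beta)\bigr). \tag{A3}
$$

For $\beta_*\le\beta\le2\beta_*$, we have $\beta e^a\le2/L^2$, so $f'\le-\kappa/4$ on $[0,M]$. For $\beta=1$, we have $f'\ge\kappa(1-\ln2)\ge\kappa/4$ on $[0,M]$. In each case, the mass away from the relevant endpoint is at most $eMe^{-\kappa/4}\le n^{-3}$. This completes (c).

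A variance is the minimum of the mean squared deviations from a constant, so it suffices to prove (b) for $\hat p$. Let $y_1$ be the least integer in $[0,M-1]$ with $f'(y_1)\le-\sqrt\kappa$, or $M-1$ if there is none. By concavity, $\hat p(y>y_1)\le Me^{-\sqrt\kappa}$. We may therefore condition on $y\le y_1$, at an additive cost $M^3e^{-\sqrt\kappa}=o(1)$ in the variance.

If $y_1=0$, there is nothing more to prove. Otherwise $f'(y_1-1)>-\sqrt\kappa$, and Eq. (A3) gives, on $[0,y_1]$,

$$
-f''\ge c:=e^{-\lambda}\lambda\bigl(\kappa s(\beta_*)-\sqrt\kappa\bigr)=\frac{1+o(1)}{\sigma^2}.
$$

Here we used $\lambda\to0$ and $\lambda\kappa M^2\ln2=(1+o(1))J$.

Draw $y,y'$ independently from the conditioned law, and fix their sum $\Sigma$. The difference $\delta=y-y'$ lies in a symmetric interval of the lattice $\Sigma+2\mathbb Z$. Its log weight is

$$
f\bigl((\Sigma+\delta)/2\bigr)+f\bigl((\Sigma-\delta)/2\bigr),
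$$

which is even in $\delta$ and has second derivative at most $-c/2$. The weight is thus $e^{-c\delta^2/4}$ times a nonincreasing function of $|\delta|$.

Such a factor cannot increase the second moment. Hence $\mathbb E[\delta^2\mid\Sigma]$ is at most the second moment of the law proportional to $e^{-c\delta^2/4}$ on $2\mathbb Z$ or $2\mathbb Z+1$. Since $c\to0$, Riemann sums show that both moments are $(1+o(1))\,2/c$. The variance equals $\mathbb E[\delta^2]/2$, which proves (b). $\square$

### 3. Proof of Theorem 1

We use the Hammersley–Chapman–Robbins inequality and a version of it for relative entropy. The integral argument for the latter follows Nishiyama and Sason [14].

**Lemma 2.** *Let $\mathbb P$ be a law on a finite set, let $X>0$ have mean $1$, and put $\tilde{\mathbb P}=X\mathbb P$. Suppose that the means of a statistic $\Phi$ under these two laws differ by $\Delta\neq0$, and that both variances are at most $\rho$. Then*

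$$
\mathbb E[(X-1)^2]\ge\frac{\Delta^2}{\operatorname{Var}_{\mathbb P}\Phi},\qquad \mathbb E[-\ln X]\ge\frac{1}{2\rho/\Delta^2+1/3}.
$$

*Proof.* For $t\in[0,1]$, let $\mathbb P_t=(1+t(X-1))\mathbb P$. For every constant $b$, we have $|\Delta|=|\mathbb E[(X-1)(\Phi-b)]|$. Take $b$ to be the mean of $\Phi$ under $\mathbb P_t$. The Cauchy–Schwarz inequality gives

$$
\Delta^2\le\mathbb E\Bigl[\frac{(X-1)^2}{1+t(X-1)}\Bigr]\operatorname{Var}_{\mathbb P_t}\Phi .
$$

The case $t=0$ is the first claim. For the second, note that

$$
\operatorname{Var}_{\mathbb P_t}\Phi\le\rho+t(1-t)\Delta^2,\qquad x-1-\ln x=\int_0^1\frac{t(x-1)^2}{1+t(x-1)}\,dt .
$$

Therefore

$$
\mathbb E[-\ln X]\ge\int_0^1\frac{t\,dt}{\rho/\Delta^2+t(1-t)}.
$$

Now apply Jensen's inequality to the density $2t$, under which $t(1-t)$ has mean $1/6$. $\square$

*Choice of the machine.* Put $\omega=2^m/J$. By decreasing $m$, we may assume that $\omega\le n^{1/10}$ while still $\omega\to\infty$. Choose $\ell$ with $\sqrt\omega\le\sigma<2\sqrt\omega$, and let $g=m-\ell$. Then $M\le2n^{3/5}$ and $\sqrt{\omega J}/2\le2^g\le\sqrt{\omega J}$, so Eq. (4) holds.

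We apply Lemma 2 with $X=X_{\rm mAIS}$. By Eq. (2), the law $\tilde{\mathbb P}$ selects one run uniformly and draws its $j$th state from $p_{\beta_j}$ instead of $p_{\beta_{j-1}}$, for every $j$. The statistics below are symmetric in the runs, so we may take the selected run to be the first. They are then sums of independent terms under both laws.

Fix $\eta\in(0,1)$. Let $k\geq1$ be the first index with $\beta_k>\beta_*$, and put $\bar y=\langle y\rangle_{\beta_k}$.

*Case 1: $\bar y\le\eta M$.* Take

$$
\Phi=\sum_{\mu=1}^N\sum_{j>k}y(\boldsymbol v_\mu^{(j)}).
$$

The difference of the means telescopes. By Lemma 1(c),

$$
\Delta=\langle y\rangle_1-\bar y\ge(1-\eta-o(1))M.
$$

All draws in $\Phi$ are made at $\beta>\beta_*$, so Lemma 1(b) allows $\rho=(1+o(1))NK\sigma^2$. Since $M^2/\sigma^2=J$, Lemma 2 gives both bounds with the prefactor $(1-\eta)^2-o(1)$.

*Case 2: $\bar y>\eta M$.* By Lemma 1(c), $\beta_k>2\beta_*$. Let

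$$
A'=A\cap\{|y-\bar y|\le2\sigma\}.
$$

Lemma 1(b,c) and Chebyshev's inequality give $p_{\beta_k}(A')\ge1/2$. The window contains at most $5\sigma$ integers. Since $\sigma=o(M)$, all of them exceed $\eta M/2\ge144M/L$. By Lemma 1(a) and independence,

$$
p_{\beta_{k-1}}(A')\le2^{-g}\,\frac{20\sigma}{\eta M}=\frac{20\sigma}{\eta\,\omega J}\le\frac1{16J}.
$$

Let $\Phi$ count the runs with $\boldsymbol v_\mu^{(k)}\in A'$. Then $\Delta\ge1/4$ and $\operatorname{Var}_{\mathbb P}\Phi\le N/(16J)$, and we may take $\rho=N/(16J)+1/4$. Lemma 2 gives

$$
\mathrm{var}_{\rm mAIS}\ge\frac JN,\qquad \mathrm{bias}_{\rm mAIS}\ge\frac{J}{2N+9J}.
$$

All estimates are uniform in $N$, $K$, and the schedule. Since $\eta$ is arbitrary, the theorem follows. $\square$

### 4. Proof of Theorem 2

Take $g=\lceil\log_2(8J)\rceil$ and $\ell=\min\{m-g,\lfloor\frac23\log_2n\rfloor\}$. Equation (4) holds because $2^m/J^{3/2}\to\infty$ and $J\le n^{11/10}$.

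Let $\psi=(y/M)\mathbf 1_A$, which takes values in $[0,1]$. By Lemma 1, its variance is at most:

- $2^{-g}$ for $\beta\le\beta_*$;
- $n^{-3}$ for $\beta_*\le\beta\le2\beta_*$;
- $(1+o(1))/J+n^{-3}$ for $\beta\ge2\beta_*$.

The same lemma gives $\langle\psi\rangle_0\le2^{-g}$ and $\langle\psi\rangle_1=1-o(1)$. Thus

$$
\max_\beta\operatorname{Var}_\beta\psi\le\frac{1+o(1)}J,\qquad\langle\psi\rangle_1-\langle\psi\rangle_0=1-o(1). \tag{A4}
$$

Consider the baselines $\nu=e^{\theta\psi}$ with $|\theta|\le\theta_0:=(J/Q)^{1/4}$. They change every probability by a factor between $e^{-\theta_0}$ and $e^{\theta_0}$. Hence Eq. (A4) also holds under $p^\nu_\beta$, uniformly in $\theta$. Its second part says that $-\partial_\theta F^\nu=1-o(1)$.

The score of one draw is $\psi$ minus its conditional mean given the past and the chosen $\beta$. Successive scores are martingale differences. The Fisher information of the whole experiment therefore satisfies $\mathcal I(\theta)\le(1+o(1))Q/J$.

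The van Trees inequality [15] states that, for a smooth prior density that vanishes at the ends of its interval and has Fisher information $\mathcal I_0$, every estimator satisfies

$$
\mathbb E\bigl[(\hat F-F^\nu)^2\bigr]\ge\frac{\bigl(\mathbb E[\partial_\theta F^\nu]\bigr)^2}{\mathbb E[\mathcal I(\theta)]+\mathcal I_0}.
$$

The expectations include the prior. Use the density $\theta_0^{-1}\cos^2(\pi\theta/2\theta_0)$ on $[-\theta_0,\theta_0]$, for which $\mathcal I_0=\pi^2/\theta_0^2=o(Q/J)$. The right-hand side is at least $(1-o(1))J/Q$, so some $\theta$ has at least this error. $\square$

### 5. Proof of Proposition 2

Under $\tau_k$, the gate spins evolve independently, starting from fair coins. Each one-spin kernel is the product of a conditional expectation operator and its adjoint, so its second eigenvalue is nonnegative. After a step, the probability of $z_i=1$ is therefore a convex combination of its previous value and its equilibrium value. It stays at most $1/2$ while $\beta_k\le\beta_*$.

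Now let $\beta_k>\beta_*$ and $z_i=0$. The $d$ private hidden spins are fair coins. By Hoeffding's inequality, at least $d/4$ of them equal $1$, except with probability $e^{-d/8}$. In that event, the conditional log-odds of $z_i=1$ is at most $\beta_k dB(1/L-1/8)\le-d/8$. A flip to $1$ thus has probability at most $2n^{-5}$. For $K\le n^4$, it follows that

$$
\mathbb P(\boldsymbol v^{(K)}\in A)\le(1/2+2/n)^g\le2^{1-g}.
$$

For one run, invariance of the kernels gives the AIS identity $\mathbb E[X\,\mathbf 1_A(\boldsymbol v^{(K)})]=p_1(A)$ [1]. By Cauchy–Schwarz and Lemma 1(c),

$$
\mathbb E[X^2]\ge 2^{g-1}p_1(A)^2\ge2^{g-2}\ge2J.
$$

Averaging $N$ independent runs gives variance at least $(2J-1)/N\ge J/N$. $\square$

### 6. Proof of Theorem 3

*Meaning of $\Gamma$.* Allocate fractions $\xi_i$ of the draws to finitely many values $\beta_i$. The samples form an exponential family with parameter $\ln\nu$ modulo constants, and multistate bridge sampling is its maximum likelihood estimator [11,13].

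At $\nu=1$, the information per draw is the positive definite form $\sum_i\xi_i\operatorname{Var}_{\beta_i}\psi$. The derivative of $-F^\nu$ in the direction $\psi$ is $D(\psi):=\langle\psi\rangle_1-\langle\psi\rangle_0$. By asymptotic normality of maximum likelihood in a finite exponential family, $Q$ times the asymptotic variance is

$$
\sup_\psi\frac{D(\psi)^2}{\sum_i\xi_i\operatorname{Var}_{\beta_i}\psi}\ge\Gamma .
$$

Elfving's argument [16] shows that equality is attained. We may assume $\Gamma>0$. The norm $\max_\beta(\operatorname{Var}_\beta\psi)^{1/2}$ is the support function of the compact set of functionals $\operatorname{Cov}_\beta(\phi,\cdot)$ with $\beta\in[0,1]$ and $\operatorname{Var}_\beta\phi\le1$. By Eq. (6) and separation, $D/\sqrt\Gamma$ lies in the convex hull of this set:

$$
D=\sqrt\Gamma\sum_i\xi_i\operatorname{Cov}_{\beta_i}(\phi_i,\cdot).
$$

For this allocation, Cauchy–Schwarz gives $D(\psi)^2\le\Gamma\sum_i\xi_i\operatorname{Var}_{\beta_i}\psi$.

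*Upper bounds.* Proposition 1 and Eq. (3) give $C^*\le\min\{2^m,(1+o(1))J\}$.

Since $\partial_\beta\langle\psi\rangle_\beta=-\operatorname{Cov}_\beta(\psi,E)$, Eq. (A1) gives

$$
\Gamma\le\Bigl(\int_0^1\sqrt{I}\,d\beta\Bigr)^2\le\int_0^1(\beta+\epsilon)I\,d\beta\int_0^1\frac{d\beta}{\beta+\epsilon}\le(1+o(1))J .
$$

For the other bound on $\Gamma$, normalize $\psi$ so that $\max_\beta\operatorname{Var}_\beta\psi=1$, $\langle\psi\rangle_0=0$, and $D(\psi)\ge0$. Put $k=\lfloor D(\psi)/3\rfloor$. For each $j=1,\dots,k$, continuity gives a $\beta$ with $\langle\psi\rangle_\beta=3j$. Some visible state therefore has $|\psi-3j|\le1$. These $k$ states are distinct, and $p_0$ is uniform, so

$$
1\ge\operatorname{Var}_0\psi\ge2^{-m}\sum_{j=1}^k(3j-1)^2\ge2^{-m}k^3 .
$$

Hence $D(\psi)\le3(2^{m/3}+1)$, and $\Gamma\le36\cdot2^{2m/3}$.

*Lower bounds.* Put $u=2^m$ when treating $C^*$, and $u=2^{2m/3}$ when treating $\Gamma^*$. If $u/J\to\infty$, the lower bound $(1-o(1))J$ follows from Theorem 1 and Eq. (A4), respectively.

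For the general case, suppose that the quantity in question is $o(\min\{u,J\})$ along a subsequence. Choose $t\to\infty$ such that the quantity is $o(t)$ and $t=o(\min\{u,J\})$. For $n'\le n$, define

$$
\ln B'=\min\{L,(n')^{1/10}\},\qquad J'=n'\ln2\,\ln B'.
$$

Take the least $n'$ with $J'\ge t$, which exists because $J'=J$ at $n'=n$. Then $n',B'\to\infty$, $J'=(1+o(1))t$, and $u/J'\to\infty$.

Adding hidden spins with zero input embeds $\mathcal R(n',m,B')$ in $\mathcal R(n,m,B)$ without changing any $p_\beta$. The case already proved therefore gives the lower bound $(1-o(1))t$, a contradiction. $\square$
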